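# Limits of mode-preserving aggregation for weakly-connected coherent network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Mallada reduce an undirected network with two coherent groups to a network of two aggregate nodes. Their model has a nonnegative edge weight, keeps the slow Laplacian eigenvalues exactly, and becomes accurate as the groups tighten. We show that, with one aggregate node per group, these three properties can be guaranteed together for $k$ groups if and only if $k\le3$. Let $\kappa$ be the connectivity inside the groups, keep the coupling between groups bounded, and fix a frequency at which the nodes are strictly dissipative and the coupling is passive. The optimal worst-case error is of order $\kappa^{-1}$ for two groups and $\kappa^{-1/2}$ for three. For four or more groups it does not tend to zero. For ten groups, the obstruction persists even if the sizes of the aggregate nodes may be retuned. In a four-group weighted stochastic block model with star topology and suitably weak ties, it occurs on the planted partition with probability tending to $1/2$.

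## I. Introduction

A network made of tightly connected groups responds to slow disturbances almost as if each group were a single node. In power systems, this observation underlies the construction of dynamic equivalents [3], [4]. One would like such an equivalent to be a network of the same kind as the original, and to oscillate at the same inter-area frequencies.

The classical construction joins two aggregate nodes by the total weight of the edges between their groups. This is also the usual choice in clustering-based model reduction [6] and graph coarsening [7]. The resulting weights are nonnegative, but the slow eigenvalues are overestimated, because each group is treated as rigid. Slow coherency aggregation adds correction terms to reduce this bias [5].

For two groups, Min and Mallada [1] remove the bias entirely. They aggregate the node dynamics of each group and join the two aggregate nodes by the weight $\lambda_2(L)n_an_b/n$, which reproduces the eigenvalue $\lambda_2(L)$. They propose extending the method to more groups. Their later work [2] gives a $k$-node model that keeps the first $k$ eigenvalues and is accurate under a block model. However, that construction does not control the signs of the edge weights.

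We ask whether any construction can do so. Is there always an accurate $k$-node model that keeps the slow eigenvalues and has nonnegative weights?

We answer this for every $k$. The table gives the order of the smallest error that can be guaranteed as the intra-group connectivity $\kappa$ grows. The inter-group coupling is bounded, and the error is measured at a fixed frequency satisfying Assumption 1 below.

| Requirement on the reduced network | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Nonnegative weights only | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |
| Exact slow eigenvalues only | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |
| Both | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $1$ |

The entries $\kappa^{-1}$ follow from standard perturbation arguments, and the last two entries are our main results. The lower bound for $k\ge4$ still holds if each eigenvalue may be wrong by $1/(5\kappa)$. In the worst case, therefore, accurate models with nonnegative weights improve on the classical eigenvalue bias by at most a factor independent of $\kappa$. We also give a ten-group network for which retuning the aggregate sizes does not help, and a random block model in which the obstruction has limiting probability $1/2$.

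Our question is a local inverse eigenvalue problem. By a construction of Soules [8], some network with nonnegative weights always has the required spectrum, so the difficulty is to find one near the aggregated network. Fallat, Gupta and Lin [9] study the Laplacian spectra realizable on a *fixed* graph, including stars. Cai [10] notes that fixing a coarse graph restricts its spectrum. Our lower bounds allow the reduced network to use any graph. The ten-group proof uses a commuting matrix supported on non-edges, as in the strong spectral property [11], and is related in spirit to conformal rigidity [12]. We are not aware of an earlier lower bound for the problem considered here.

Section II sets up the problem. Sections III and IV treat three groups and four or more groups, and Section V treats random graphs. Section VI works through a power network example. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $X^\dagger$ is the pseudoinverse. Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order. We write $X_N=O_p(a_N)$ if $X_N/a_N$ is bounded in probability.

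## II. Preliminaries

### A. Network Model

We use the model of [1]. Let $L$ be the Laplacian of a connected undirected graph on $n$ nodes with nonnegative weights. With node dynamics $G(s)=\mathrm{diag}\{g_i(s)\}$ and coupling dynamics $f(s)$, the transfer matrix is
$$T_{yu}(s)=\big(G^{-1}(s)+f(s)L\big)^{-1}.$$
We evaluate all transfer functions at a fixed point $s_0$ and omit the argument. The following is assumed throughout.

**Assumption 1.** At $s_0$, $\operatorname{Re}g_i^{-1}\ge m>0$ and $|g_i^{-1}|\le M$ for all $i$. The value $f$ is finite and nonzero, with $\operatorname{Re}f\ge0$.

This holds for the damped generator networks of [1] at every $s_0=j\omega\ne0$, and for consensus networks whenever $\operatorname{Re}s_0>0$.

Partition the nodes into $k<n$ groups $\mathcal I_a$ of sizes $n_a$. Write $L=L_{\rm in}+L_{\rm out}$, where the two Laplacians contain the edges inside and between groups. We call the network **$(\kappa,\ell)$-coherent** if

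- every group with more than one node has algebraic connectivity at least $\kappa$, and
- $\|L_{\rm out}\|\le\ell\le\kappa/2$.

In particular, $\lambda_k(L)\le\ell$ and $\lambda_{k+1}(L)\ge\kappa$.

### B. Networks of Aggregate Nodes

Let $P\in\{0,1\}^{n\times k}$ be the indicator matrix of the partition. As in [1], [2], group $a$ is replaced by one node with dynamics $\hat g_a=(\sum_{i\in\mathcal I_a}g_i^{-1})^{-1}$. A symmetric reduced Laplacian $\hat L$ then gives the model
$$P\big(\mathrm{diag}\{\hat g_a^{-1}\}+f\hat L\big)^{-1}P^T .$$
Put $D=\mathrm{diag}\{n_a\}$, $U=PD^{-1/2}$, $h=D^{1/2}\mathbf 1/\sqrt n$ and $B=D^{-1/2}\hat LD^{-1/2}$. The columns of $U$ are orthonormal, and the model equals
$$T_B=U\big(U^TG^{-1}U+fB\big)^{-1}U^T .$$

A **coupling** is a real symmetric positive semidefinite $k\times k$ matrix $B$ with $Bh=0$. We say that it

- **has nonnegative weights** if $B_{ab}\le0$ for all $a\ne b$;
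- is **mode-preserving** if $\lambda_i(B)=\lambda_i(L)$ for all $i\le k$;
- is **admissible** if it has both properties.

For identical nodes, a mode-preserving model has exactly the slow poles of the network. For $k=2$ there is only one mode-preserving coupling, namely that of [1], and it is admissible.

Admissible couplings always exist, by the construction of [8]. Let $\Pi_j$ be the orthogonal projection onto the span of $h$ and the first $j-1$ coordinate vectors. These projections are nested and entrywise nonnegative. Hence $\sum_{j<k}(\lambda_{j+1}(L)-\lambda_j(L))(I-\Pi_j)$ is admissible.

### C. Approximation Error

The classical coupling is $B_0=U^TLU$. Its second-order correction is
$$B_1=B_0-\Xi^TL_{\rm in}^\dagger\Xi,\qquad \Xi=(I-UU^T)L_{\rm out}U .$$
The next two lemmas collect estimates of a standard kind.

**Lemma 1.** *For a $(\kappa,\ell)$-coherent network and every $i\le k$,*
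$$|\lambda_i(L)-\lambda_i(B_0)|\le\frac{\ell^2}{2\kappa},\qquad |\lambda_i(L)-\lambda_i(B_1)|\le\frac{2\ell\|\Xi\|^2}{\kappa^2}.$$

**Lemma 2.** *Consider a $(\kappa,\ell)$-coherent network, and let $K=M+|f|\ell$.*

1. *The classical model satisfies $\|T_{yu}-T_{B_0}\|\le(1+K/m)^2/(|f|\kappa)$.*
2. *Every coupling $B$, with $\delta=\|B-B_0\|$, satisfies*
$$\frac{|f|\delta}{K(K+|f|\delta)}\le\|T_B-T_{B_0}\|\le\frac{|f|\delta}{m^2}.$$
3. *If $P'$ is the indicator matrix of a different partition into $k$ sets, then $\|P'YP'^T-T_{B_0}\|\ge1/(K\sqrt n)$ for every matrix $Y$.*
4. *Every matrix of rank at most $k$ has distance at least $1/(M+|f|\lambda_{k+1}(L))$ from $T_{yu}$.*

For large $\kappa$, then, a model is accurate exactly when $B$ is close to $B_0$.

Either requirement alone is easy to meet. The coupling $B_0$ has nonnegative weights. Replacing its eigenvalues by $\lambda_1(L),\dots,\lambda_k(L)$ gives a mode-preserving coupling within $\ell^2/(2\kappa)$ of $B_0$. Both models have error $O(1/\kappa)$. Part 4 shows that this order is optimal, since $\lambda_{k+1}(L)\le\kappa+\ell$ when some group has connectivity exactly $\kappa$. This accounts for all the entries $\kappa^{-1}$ in the table.

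## III. Model Reduction for Networks with Three Groups

### A. An Admissible Model

The model of [1] extends to three groups, at a slower rate.

**Theorem 3.** *Every $(\kappa,\ell)$-coherent network with three groups, of any sizes, has an admissible coupling $B$ with*
$$\|T_{yu}-T_B\|\le\frac{3|f|\ell}{m^2}\sqrt{\frac{\ell}{2\kappa}}+\frac{(1+K/m)^2}{|f|\kappa}.$$

The construction depends only on $L$ and the partition. It starts from $B_0$. If the ratio $\lambda_3/\lambda_2$ is too large, it adds a multiple of $I-hh^T$. If the ratio is too small, it strengthens one suitably chosen edge. It then rescales.

### B. Hub Networks and a Matching Lower Bound

For $r\ge2$, $N\ge1$ and $\kappa\ge2(N+1)$, define the network $\mathcal H(r,N,\kappa)$ as follows.

- The hub $\mathcal I_0$ is a clique on $r$ nodes with edge weights $\kappa/r$.
- The satellites $\mathcal I_1,\dots,\mathcal I_r$ are cliques on $N$ nodes with edge weights $\kappa/N$.
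- Every node of satellite $a$ is joined to the $a$-th hub node with weight $1$.

This network is $(\kappa,N+1)$-coherent, with $k=r+1$ groups and $n=r(N+1)$ nodes. Appendix D shows that its slow eigenvalues are
$$\lambda_1=0,\qquad\lambda_2=\dots=\lambda_{k-1}=\alpha,\qquad\lambda_k=\mu:=N+1,$$
where $\alpha\in(0,1)$ solves
$$(1-\alpha)(\kappa+N-\alpha)=N.\tag{1}$$

The unit eigenvector for $\mu$ is constant on each group, so we write it as $Uv_0$. In this mode the hub swings against all the satellites. For a coupling $B$, let $\theta(B)\in[0,\pi/2]$ be the angle between $v_0$ and the top eigenvector of $B$. It measures the error in the shape of this mode. Set
$$c_0=\frac{|f|}{(M+2|f|)^2}.$$

**Theorem 4.** *For the four-node path $\mathcal H(2,1,\kappa)$, every admissible coupling has $\sin\theta(B)\ge2/(3\sqrt\kappa)$. If the nodes are identical, then*
$$\|T_{yu}-T_B\|\ge\frac{2c_0}{3\sqrt\kappa}.$$

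Only the product $fL$ enters $T_{yu}$, so the example can be rescaled to any value of $\ell$. The rate in Theorem 3 is therefore optimal.

## IV. Model Reduction for Networks with Four or More Groups

### A. An Error that Does Not Vanish

Our main result is that a third satellite destroys convergence.

**Theorem 5.** *Let $k\ge4$ and $\kappa\ge2(k-2)$, and consider $\mathcal H(k-1,k-3,\kappa)$. Let $B$ be any coupling with nonnegative weights such that*
$$|\lambda_i(B)-\lambda_i(L)|\le\frac1{5\kappa}\quad\text{for all }i\le k .$$
*Then $\theta(B)>\arctan(1/3)$. If the nodes are identical, then*
$$\|T_{yu}-T_B\|\ge\frac{c_0}{\sqrt{10}}.$$
*For $k=4$, the infimum of $\theta(B)$ over admissible couplings tends to $\arctan(1/3)$ as $\kappa\to\infty$.*

The lower bound depends on neither $k$ nor $\kappa$. For $k=4$ the network has six nodes: a strongly connected triangle with one pendant node at each corner.

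The mechanism is as follows. The hub deforms slightly when the satellites swing against one another, which lowers $\alpha$ below $1$. It does not deform in the mode $v_0$. To reproduce this while keeping the mode shapes, a reduced network needs negative weights between the satellites. With two satellites, a small rotation of the mode shapes removes the one negative weight. With three or more, every small rotation that raises one such weight lowers another.

*Remark.* The obstruction does not rely on identical nodes, on the choice of partition, or on a repeated eigenvalue.

- The proofs of Theorems 4 and 5 give $\|B-B_0\|\ge\sin\theta(B)$. By Lemma 2, for fixed $k$ and large $\kappa$, both error bounds hold with other constants for all node dynamics satisfying Assumption 1.
- By Lemma 2(3), for fixed $k$ and large $\kappa$, every other partition into $k$ sets has error bounded away from zero.
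- Suppose $\|L'-L\|\le1/(5\kappa)$. By Weyl's inequality, every coupling admissible for $L'$ satisfies the hypothesis of Theorem 5.

The obstruction does require some pairs of groups to be unlinked or very weakly linked. If every off-diagonal entry of $B_0$ is at most $-\ell^2/(2\kappa)$, the mode-preserving coupling of Section II-C is admissible.

### B. Retuning the Aggregate Nodes

With identical nodes, the aggregate dynamics are $\hat g_a=g/n_a$. One may try to avoid Theorem 5 by treating the sizes $n_a$ as free parameters. This works for the six-node example: a star with weights $\alpha$ and hub size $3\alpha/(2-\alpha)$ has the right spectrum and is accurate. It does not work in general.

Let $\mathcal P(\kappa)$ be the following network on 30 nodes. Replace each vertex of the Petersen graph by a triangle with edge weights $\kappa/3$. Attach the three incident edges, with weight $1$, to different corners. The ten triangles are the groups.

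**Theorem 6.** *Give all nodes of $\mathcal P(\kappa)$ the same dynamics $g$. There are $c,\kappa_0>0$, depending only on $g(s_0)$ and $f(s_0)$, such that the following holds for $\kappa\ge\kappa_0$. Let $P'$ be the indicator matrix of any partition into ten sets, $D'$ any positive diagonal matrix, and $\hat L$ any symmetric Laplacian with nonnegative weights. If*
$$|\lambda_i(D'^{-1}\hat L)-\lambda_i(L)|\le c/\kappa\quad\text{for all }i\le10,$$
*then*
$$\big\|T_{yu}-P'(g^{-1}D'+f\hat L)^{-1}P'^T\big\|\ge c .$$

## V. Model Reduction under a Weighted Stochastic Block Model

In the examples above, different neighbors attach to different parts of a group by design. Random attachment can have the same effect.

Fix $p\in(0,1]$ and $q\in(0,1)$. Take a hub $\mathcal I_0$ and three satellites $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each with $N$ nodes. Edges appear independently:

- inside a group, with probability $p$ and weight $1$;
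- between the hub and a satellite, with probability $q$ and weight $1/(qN)$;
- between two satellites, never.

This is a weighted stochastic block model in the sense of [2], except that the inter-group weight scales with $N$. The scaling keeps the slow eigenvalues bounded. With fixed weights, $\lambda_2(L)$ would diverge and a single aggregate node would already be asymptotically accurate.

**Theorem 7.** *Let the dynamics satisfy Assumption 1, with $m$, $M$ and $f$ independent of $N$. Let $\mathrm{err}_N$ be the infimum of $\|T_{yu}-T_B\|$ over admissible couplings for the planted partition. There are constants $c,C>0$ such that, as $N\to\infty$,*
$$\mathbb P(\mathrm{err}_N\ge c)\to\tfrac12,\qquad\mathbb P(\mathrm{err}_N\le C/N)\to\tfrac12 .$$

The outcome is decided by the total weight that $B_1$ places between satellites. This weight is of order $N^{-5/2}$ and is asymptotically a centered Gaussian. The hub–satellite weights fluctuate on the much larger scale $N^{-1}$. The proof uses a spectral invariant in which these larger fluctuations appear only at third order.

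## VI. Application: Inter-Area Oscillations in Power Networks

Place six generators with $g(s)=1/(s+d)$, $d>0$, on $\mathcal H(3,1,\kappa)$, and let $f(s)=1/s$. The inter-area frequencies are $\sqrt\alpha$, twice, and $\sqrt2$. For $\kappa=10$ we have $\alpha=6-\sqrt{26}\approx0.901$. A four-machine equivalent can then give up one of three things.

1. **Exact frequencies.** The classical equivalent replaces $\alpha$ by $1$.
2. **Nonnegative weights.** Correcting the eigenvalues of $B_0$ creates three lines of weight $-(1-\alpha)/3\approx-0.033$.
3. **Accuracy.** An admissible equivalent misplaces a mode shape by more than $18^\circ$.

To quantify the last option, take $s_0=j\sqrt2$, where $\|T_{yu}\|=1/d$. Inequality (3) in the Appendix shows that, for every $\kappa\ge4$ and every admissible $B$,
$$\frac{\|T_{yu}-T_B\|}{\|T_{yu}\|}\ge\frac d{\sqrt{10}}\left|\frac1d-\frac1{d+j(2-\alpha)/\sqrt2}\right|\ge\frac1{\sqrt{10(1+2d^2)}} .$$
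For $d=0.1$ the relative error exceeds $31\%$, however tightly the hub is connected.

## VII. Conclusion

The two-node model of [1] is accurate, mode-preserving and nonnegatively weighted. For coherent networks under Assumption 1, this combination extends to three groups with optimal worst-case error of order $\kappa^{-1/2}$. It cannot be guaranteed for any larger number of groups.

Our lower bounds concern undirected reduced networks with $k$ nodes and the original coupling dynamics. They do not cover extra nodes, directed edges or frequency-dependent weights. We also do not know whether ten is the smallest number of groups for which retuning the sizes fails.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal W$ be the orthogonal complement of the range of $U$. Then $L_{\rm in}U=0$, and $L_{\rm in}\succeq\kappa I$ on $\mathcal W$. So the compression $C$ of $L$ to $\mathcal W$ satisfies $C\succeq\kappa I$.

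Fix $i\le k$ and put $\lambda=\lambda_i(L)$. By interlacing, $0\le\lambda\le\lambda_i(B_0)\le\ell$, so $C-\lambda I\succeq(\kappa/2)I$. Define
$$B(\lambda)=B_0-\Xi^T(C-\lambda I)^{-1}\Xi .$$
The matrix $L-\lambda I$ is congruent to $(B(\lambda)-\lambda I)\oplus(C-\lambda I)$. Hence $L-\lambda I$ and $B(\lambda)-\lambda I$ have the same numbers of negative and of zero eigenvalues. It follows that $\lambda_i(B(\lambda))=\lambda$.

Since $\Xi=(I-UU^T)(L_{\rm out}-\frac\ell2I)U$, we have $\|\Xi\|\le\ell/2$. This gives $\|B(\lambda)-B_0\|\le\ell^2/(2\kappa)$.

On $\mathcal W$, the difference $(C-\lambda I)-L_{\rm in}$ is a compression of $L_{\rm out}-\lambda I$, so its norm is at most $\ell$. The inverses of $C-\lambda I$ and $L_{\rm in}$ on $\mathcal W$ therefore differ by at most $2\ell/\kappa^2$. This gives $\|B(\lambda)-B_1\|\le2\ell\|\Xi\|^2/\kappa^2$. Both claims follow from Weyl's inequality. ∎

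### B. Proof of Lemma 2

Put $H=G^{-1}+fL$ and $H_B=U^TG^{-1}U+fB$. Their Hermitian parts are at least $mI$, so their inverses have norm at most $1/m$.

*Part 1.* Let $H'=G^{-1}+fL_{\rm out}$, so that $\|H'\|\le K$. We have $T_{B_0}L_{\rm in}=0$ and $(I-T_{B_0}H')U=0$. Therefore
$$T_{yu}-T_{B_0}=(I-T_{B_0}H)T_{yu}=(I-T_{B_0}H')(I-UU^T)T_{yu}.$$
The first factor has norm at most $1+K/m$. Also $fL_{\rm in}T_{yu}=I-H'T_{yu}$, so
$$|f|\kappa\,\|(I-UU^T)T_{yu}\|\le1+K/m.$$

*Part 2.* We have $\|T_B-T_{B_0}\|=\|H_B^{-1}-H_{B_0}^{-1}\|$ and
$$H_{B_0}^{-1}-H_B^{-1}=fH_B^{-1}(B-B_0)H_{B_0}^{-1}.$$
This gives the upper bound. The lower bound follows from $\|H_{B_0}\|\le K$ and $\|H_B\|\le K+|f|\delta$.

*Part 3.* Both partitions have $k$ sets, so some set of the new partition contains nodes $i,j$ from different groups. Let $x$ be the unit vector with entries $\pm1/\sqrt2$ at $i,j$. Then $P'^Tx=0$, while $\|T_{B_0}x\|\ge\|U^Tx\|/K\ge1/(K\sqrt n)$.

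*Part 4.* Let $Y$ have rank at most $k$. The span of the first $k+1$ eigenvectors of $L$ contains a unit vector $x$ with $YHx=0$. Then $(T_{yu}-Y)Hx=x$ and $\|Hx\|\le M+|f|\lambda_{k+1}(L)$. ∎

### C. Proof of Theorem 3

In an orthonormal basis of the plane $h^\perp$, a nonzero coupling has the form
$$t\begin{bmatrix}1+z_1&z_2\\z_2&1-z_1\end{bmatrix},\qquad t>0,\quad z\in\mathbb R^2,\quad\|z\|\le1 .$$
Its eigenvalues on this plane are $t(1\pm\|z\|)$.

The three single-edge couplings have rank one, so their points $z$ lie on the unit circle. A coupling has nonnegative weights exactly when its point lies in the triangle $\Delta$ with these three vertices. The coupling $I-hh^T$ has nonnegative weights, so $0\in\Delta$.

Let $(t_0,z_0)$ represent $B_0$, and put
$$t=\frac{\lambda_3(L)+\lambda_2(L)}2,\qquad\rho=\frac{\lambda_3(L)-\lambda_2(L)}{\lambda_3(L)+\lambda_2(L)} .$$
We choose $z\in\Delta$ with $\|z\|=\rho$ as follows.

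- If $\rho\le\|z_0\|$, take $z$ on the segment from $0$ to $z_0$.
- If $\rho>\|z_0\|$, choose a vertex $\pi$ of $\Delta$ with $z_0^T(\pi-z_0)\ge0$. One exists because $z_0$ is a convex combination of the vertices. Take $z$ on the segment from $z_0$ to $\pi$.

In both cases,
$$\|z-z_0\|^2\le\big|\rho^2-\|z_0\|^2\big|\le2\big|\rho-\|z_0\|\big| .$$
The coupling $B$ represented by $(t,z)$ is admissible.

Let $\varepsilon=\ell^2/(2\kappa)\le\ell/4$. Lemma 1 gives $|t-t_0|\le\varepsilon$ and $\big|t\rho-t_0\|z_0\|\big|\le\varepsilon$. Hence $t\big|\rho-\|z_0\|\big|\le2\varepsilon$. Since $t\le\ell$,
$$\|B-B_0\|\le t\|z-z_0\|+2|t-t_0|\le2\sqrt{\ell\varepsilon}+2\varepsilon\le3\sqrt{\ell\varepsilon}.$$
Parts 1 and 2 of Lemma 2 complete the proof. ∎

### D. Proofs of Theorems 4 and 5

**The spectrum of $\mathcal H(r,N,\kappa)$.** Vectors supported on one satellite and summing to zero have eigenvalue $\kappa+1$. Their orthogonal complement consists of vectors with a value $x_a$ at hub node $a$ and a value $y_a$ on all of satellite $a$. It splits into two invariant subspaces.

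- If $x$ and $y$ are constant, the eigenvalues are $0$ and $\mu=N+1$. The second has $x_a=-N$ and $y_a=1$.
- If $x$ and $y$ each sum to zero, $L$ acts by $(x,y)\mapsto((\kappa+N)x-Ny,\;y-x)$. The eigenvalues are the two roots of (1), each with multiplicity $r-1$. One root is $\alpha\in(0,1)$, and the other is $\kappa+N+1-\alpha>\kappa$.

This proves the description in Section III-B. For each satellite $a$, it also gives $[v_0]_a=1/\sqrt n$ and $h_a=\sqrt{N/n}$.

**A constraint on the mode shape.** Let $B$ be a coupling with nonnegative weights whose eigenvalues are within $\varepsilon<1-\alpha$ of the slow eigenvalues. Then $\lambda_{k-1}(B)<1<\lambda_k(B)$.

Let $v$ be the unit top eigenvector of $B$, signed so that $v^Tv_0\ge0$, and let $\theta=\theta(B)$. The vector $v-\cos\theta\,v_0$ is orthogonal to $h$ and $v_0$. It therefore vanishes at the hub and sums to zero. So for $a=1,\dots,r$ we can write
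$$\sqrt n\,v_a=\cos\theta+\xi_a,\qquad\sum_a\xi_a=0,\qquad\|\xi\|=\sqrt n\sin\theta .$$

Replacing the eigenvalues of $B$ by their target values gives
$$B'=\alpha(I-hh^T)+(\mu-\alpha)vv^T,\qquad\|B'-B\|\le\varepsilon .$$
Thus $B'_{ab}\le\varepsilon$ for distinct satellites $a,b$. Using $n=r\mu$, this reads
$$(\cos\theta+\xi_a)(\cos\theta+\xi_b)\le\frac{\alpha N+n\varepsilon}{\mu-\alpha}=1-\frac{\mu(1-\alpha-r\varepsilon)}{\mu-\alpha}.\tag{2}$$

**From the angle to the error.** The component of $v_0$ along the eigenvectors of $B$ with indices $2,\dots,k-1$ has norm $\sin\theta$. The corresponding eigenvalues lie in $[0,1]$. Since $B_0v_0=\mu v_0$ and $\mu\ge2$,
$$\|B-B_0\|\ge\|(B-\mu I)v_0\|\ge\sin\theta.$$

For identical nodes, put $\psi(\lambda)=(g^{-1}+f\lambda)^{-1}$. Then $(T_{yu}-T_B)Uv_0=U(\psi(\mu)I-\psi(B))v_0$, so
$$\|T_{yu}-T_B\|\ge\sin\theta\min_{2\le i<k}|\psi(\mu)-\psi(\lambda_i(B))|\ge c_0\sin\theta.\tag{3}$$
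The last step holds because, for $\lambda\in[0,1]$ and $\mu\ge2$,
$$|\psi(\mu)-\psi(\lambda)|\ge\frac{|f|(\mu-1)}{(M+|f|\mu)(M+|f|)}\ge c_0 .$$

*Proof of Theorem 4.* Here $n=4$, $\mu=2$ and $\varepsilon=0$. Also $\xi_2=-\xi_1$ and $\xi_1^2=2\sin^2\theta$, so the left side of (2) equals $1-3\sin^2\theta$. By (1) and $\kappa\ge4$,
$$3\sin^2\theta\ge\frac{2(1-\alpha)}{2-\alpha}=\frac2{\kappa+2-\alpha}\ge\frac4{3\kappa}.$$
Now apply (3). ∎

*Proof of Theorem 5.* Here $r\ge3$, $N=r-2$, $n=r(r-1)$ and $\varepsilon=1/(5\kappa)$. By (1), $N/r\ge1/3$ and $N\le\kappa/2$,
$$\frac{1-\alpha}r>\frac N{r(\kappa+N)}\ge\frac2{9\kappa}>\varepsilon .$$
So the right side of (2) is less than $1$. Order the satellites so that $\xi_1\ge\xi_2\ge\dots\ge\xi_r$. Then
$$(\xi_1+\xi_2)\cos\theta+\xi_1\xi_2<\sin^2\theta.\tag{4}$$
In particular $\theta>0$, since $\theta=0$ would force $\xi=0$.

*Case $\xi_2\ge0$.* Every $\xi_a$ lies in $[-(r-1)\xi_1,\xi_1]$. Summing the inequalities $(\xi_1-\xi_a)(\xi_a+(r-1)\xi_1)\ge0$ gives $\|\xi\|^2\le n\xi_1^2$. Hence $\xi_1\ge\sin\theta$. Now (4) gives $\cos\theta<\sin\theta$, so $\theta>\pi/4$.

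*Case $\xi_2<0$.* Put $x=-\xi_2>0$, put $y_a=\xi_2-\xi_a\ge0$ for $a\ge3$, and let $y=\sum_{a\ge3}y_a$. Then
$$\xi=x\,(r-1,-1,\dots,-1)+(y,0,-y_3,\dots,-y_r).$$
The triangle inequality gives $\sin\theta\le x+y\sqrt{2/n}$. For $r\ge3$ we have $r/3\le r-2$ and $(r/3)\sqrt{2/n}\le1$. Therefore
$$\xi_1+\xi_2=(r-2)x+y\ge\tfrac r3\sin\theta .$$
Next, $x\le\xi_1/(r-1)$. Also $\xi_1^2\le\frac{r-1}r\|\xi\|^2$, by Cauchy–Schwarz applied to $\xi_1=-\sum_{a>1}\xi_a$. Therefore
$$-\xi_1\xi_2\le\|\xi\|^2/r=(r-1)\sin^2\theta .$$
Substituting both bounds in (4) gives $\frac r3\sin\theta\cos\theta<r\sin^2\theta$, that is, $\cos\theta<3\sin\theta$.

In both cases $\theta>\arctan(1/3)$. Hence $\sin\theta>1/\sqrt{10}$, and (3) gives the error bound.

*Sharpness for $k=4$.* Fix $\theta$ with $1/3<\tan\theta<1$, and define $v$ by $\xi=\sin\theta\,(2,-1,-1)$. The products on the left of (2) are
$$1+\sin\theta(\cos\theta-3\sin\theta)\qquad\text{and}\qquad(\cos\theta-\sin\theta)^2.$$
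Both are less than $1$. Since $\alpha\to1$ as $\kappa\to\infty$, inequality (2) holds with $\varepsilon=0$ for large $\kappa$. The vector $v$ is positive on the satellites and negative at the hub, so the hub–satellite entries of $B'$ are negative. Thus $B'$ is admissible and $\theta(B')=\theta$. ∎

### E. Proof of Theorem 6

Let $A$ be the adjacency matrix of the Petersen graph. Its eigenvalues are $3,1,-2$, with multiplicities $1,5,4$. The graph has no triangles, and any two distinct non-adjacent vertices have exactly one common neighbor.

**The slow eigenvalues.** For $\kappa\ge4$ the network is $(\kappa,2)$-coherent. The coupling $B_0=I-A/3$ has eigenvalues $\nu\in\{0,2/3,5/3\}$. Let $\Pi_\nu$ denote its eigenprojections.

The edges between groups form a perfect matching, so $L_{\rm out}^2=2L_{\rm out}$ and $\Xi^T\Xi=2B_0-B_0^2$. Also $L_{\rm in}=\kappa(I-UU^T)$. By Lemma 1, the slow eigenvalues of $L$ are, with multiplicity,
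$$\nu-\nu(2-\nu)/\kappa+O(\kappa^{-2}).\tag{5}$$

**A limiting direction.** Suppose the theorem is false. Then there is a sequence of models, with $\kappa\to\infty$, whose eigenvalue errors are $o(1/\kappa)$ and whose transfer matrix errors tend to zero.

By parts 1 and 3 of Lemma 2, eventually $P'=P$ after relabeling. The models converge to $T_{B_0}=P(3g^{-1}I+3fB_0)^{-1}P^T$, so
$$g^{-1}D'+f\hat L\to3g^{-1}I+3fB_0 .$$
Multiplying by $\mathbf 1$ gives $D'\to3I$, and then $\hat L\to3B_0$. Hence $B:=D'^{-1/2}\hat LD'^{-1/2}\to B_0$. The matrix $B$ is symmetric, has nonpositive off-diagonal entries, and has the same eigenvalues as $D'^{-1}\hat L$.

Put $\delta=\|B-B_0\|$. By (5) and Weyl's inequality, $\kappa\delta\ge8/9-o(1)$. Pass to a subsequence along which
$$(B-B_0)/\delta\to E,\qquad1/(\kappa\delta)\to\tau\in[0,\infty).$$
Then $E$ is symmetric, $\|E\|=1$, and $E_{ab}\le0$ for distinct non-adjacent $a,b$.

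By first-order perturbation theory for symmetric matrices, the eigenvalues of $B$ near $\nu$ are $\nu+\delta\beta+o(\delta)$. Here $\beta$ runs over the eigenvalues of the compression of $E$ to the range of $\Pi_\nu$. Comparing with (5) gives
$$\Pi_\nu E\Pi_\nu=-\tau\nu(2-\nu)\Pi_\nu .$$

**The direction vanishes on non-edges.** Let $X=\mathbf 1\mathbf 1^T-I-A$ be the adjacency matrix of the complement graph. It equals $6\Pi_0-2\Pi_{2/3}+\Pi_{5/3}$. Therefore
$$0\ge\operatorname{tr}(XE)=\tau\left(2\cdot5\cdot\tfrac89-4\cdot\tfrac59\right)=\tfrac{20}3\tau .$$
So $\tau=0$. It follows that $E_{ab}=0$ for all distinct non-adjacent $a,b$, and that $\Pi_\nu E\Pi_\nu=0$ for all $\nu$.

**The direction vanishes everywhere.** Let $Y=AE+EA+E$. Its blocks $\Pi_\nu Y\Pi_\nu$ vanish, and
$$\Pi_{2/3}Y\Pi_{5/3}=(1-2+1)\,\Pi_{2/3}E\Pi_{5/3}=0.$$
So the symmetric matrix $Y$ vanishes as a bilinear form on $\mathbf 1^\perp$. Hence $Y_{ab}=u_a+u_b$ for some vector $u$.

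Let $a,b$ be distinct neighbors of a vertex $c$. They are non-adjacent, and $c$ is their only common neighbor, so $Y_{ab}=E_{ac}+E_{bc}$. Thus any two of the three numbers $E_{ac}-u_a$, for $a$ adjacent to $c$, sum to zero. All three are therefore zero.

So $E_{ac}=u_a$ on every edge, and by symmetry $E_{ac}=u_c$. The graph is connected, so all entries of $u$ and all edge entries of $E$ equal one number $\bar u$.

On the diagonal, $2\bar u=Y_{aa}=6\bar u+E_{aa}$, so $E_{aa}=-4\bar u$. On an edge, $2\bar u=Y_{ab}=E_{aa}+E_{bb}+\bar u=-7\bar u$. Hence $\bar u=0$ and $E=0$. This contradicts $\|E\|=1$. ∎

### F. Proof of Theorem 7

The groups have equal sizes, so couplings satisfy $B\mathbf 1=0$. For distinct satellites $a,b$, write $w_a=-B_{0a}$ and $w_{ab}=-B_{ab}$. Let $S$ be the unit star, for which $w_a=1$ and $w_{ab}=0$.

Let $e_1,e_2,e_3$ be the elementary symmetric functions of the eigenvalues of $B$. Define the spectral invariants
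$$\Phi(B)=1-\frac{e_1}2+\frac{e_2}3-\frac{e_3}4,\qquad\Psi(B)=\frac{e_1^2}4-\frac{2e_2}3-e_1+3 .$$

**Lemma 8.** *For couplings with $\|B-S\|\le1$, and with absolute implied constants,*
$$\begin{aligned}\Phi(B)&=\prod_a(1-w_a)+\frac13\sum_{a<b}w_{ab}+O\Big(\|B-S\|\sum_{a<b}|w_{ab}|\Big),\\ \Psi(B)&=\sum_a(1-w_a)^2+O\Big(\sum_{a<b}|w_{ab}|\Big).\end{aligned}\tag{6}$$
*Moreover, there is an absolute $\delta_0>0$ with the following property. If $B$ has nonnegative weights, $\|B-S\|\le\delta_0$ and $\Phi(B)<0$, then $\Phi(B)^2\le8\Psi(B)^3$.*

*Proof.* Both invariants are polynomials in the six weights. When all $w_{ab}=0$, summing principal minors gives the known identities for a weighted star (cf. [9]):
$$e_1=2\sum_aw_a,\qquad e_2=3\sum_{a<b}w_aw_b,\qquad e_3=4w_1w_2w_3 .$$
In this case $\Phi=\prod_a(1-w_a)$ and $\Psi=\sum_a(1-w_a)^2$.

Adding one satellite edge of weight $t$ to $S$ gives the eigenvalues $0,1,1+2t,4$, for which $\Phi=t/3$. Hence $\partial\Phi/\partial w_{ab}=1/3+O(\|B-S\|)$. The mean value theorem in the variables $w_{ab}$ now gives (6).

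For the last claim, put $\zeta=(\sum_a(1-w_a)^2)^{1/2}\le\|B-S\|$ and $\sigma=\sum_{a<b}w_{ab}\ge0$. If $\delta_0$ is small, then $\Phi\ge-\zeta^3+\sigma/4$. So $\Phi<0$ implies $|\Phi|\le\zeta^3$ and $\sigma\le4\zeta^3$. Then $\Psi\ge\zeta^2-O(\zeta^3)\ge\zeta^2/2$, and $\Phi^2\le\zeta^6\le8\Psi^3$. ∎

We now prove the theorem. We freely discard events whose probability tends to zero.

**Step 1: a mode-preserving coupling near $B_0$.** We use the following special case of [1, Proposition 3]. For fixed $p$, the Laplacian of an Erdős–Rényi graph on $N$ nodes is within $O(\sqrt{N\log N})$ of $pNI-p\mathbf 1\mathbf 1^T$ in spectral norm, with probability tending to one.

Also, $\|L_{\rm out}\|$ is at most twice its largest diagonal entry, and so at most $6/q$. The network is therefore $(pN/2,\,6/q)$-coherent.

The coupling $B_0$ is a star. Its weights are $\mathrm{Bin}(N^2,q)$ variables divided by $qN^2$, so $\|B_0-S\|=O_p(N^{-1})$.

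For a satellite $a$, the vector $L_{\rm out}\mathbf 1_{\mathcal I_a}$ is supported on $\mathcal I_0\cup\mathcal I_a$. Its mean is constant on each group, and its entries have variance at most $1/(qN)$. The corresponding column $\Xi_a$ of $\Xi$ therefore satisfies $\mathbb E\|\Xi_a\|^2\le2/(qN)$. Since $\Xi\mathbf 1=0$, we get $\|\Xi\|^2=O_p(N^{-1})$.

It follows that $B_1\mathbf 1=0$ and $\|B_1-B_0\|=O_p(N^{-2})$. In particular, $0$ is the smallest eigenvalue of $B_1$ and is simple. Replace the eigenvalues of $B_1$ by $\lambda_1(L),\dots,\lambda_4(L)$. By Lemma 1, this gives a mode-preserving coupling $B_2$ with
$$\|B_2-B_1\|=O_p(N^{-3}).$$

**Step 2: the weights between satellites.** Let $\eta_a\in\mathbb R^N$ list the number of neighbors in $\mathcal I_a$ of each hub node, centered and divided by $\sqrt{Nq(1-q)}$. The $3N$ entries are independent and identically distributed, with variance one and bounded fourth moment. They are independent of the internal Laplacian $L_0$ of the hub.

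For distinct satellites, the supports of $\Xi_a$ and $\Xi_b$ meet only in the hub, and $L_{\rm in}^\dagger$ is block diagonal. Therefore
$$w_{ab}(B_1)=\Xi_a^TL_{\rm in}^\dagger\Xi_b=\frac{1-q}{qN^2}\,\eta_a^TL_0^\dagger\eta_b=\frac{1-q}{pqN^3}\,\eta_a^T(I+R)\eta_b,$$
where $R=pNL_0^\dagger-I$.

One eigenvalue of $R$ is $-1$, and the others are $O(\sqrt{\log N/N})$. So
$$\mathbb E\big[(\eta_a^TR\eta_b)^2\mid R\big]=\operatorname{tr}R^2=O(\log N).$$
Each $\eta_a^T\eta_b$ is $O_p(\sqrt N)$. Their sum over $a<b$ is a sum of $N$ independent centered variables with variance $3$ and bounded fourth moment.

Put $\tau=\sum_{a<b}w_{ab}(B_2)$. Lyapunov's central limit theorem and Step 1 give
$$w_{ab}(B_2)=O_p(N^{-5/2}),\qquad N^{5/2}\tau\Rightarrow\mathcal N\Big(0,\frac{3(1-q)^2}{p^2q^2}\Big).$$
Each of the events $\mathcal E_\pm=\{\pm\tau\ge N^{-11/4}\}$ therefore has probability tending to $1/2$.

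**Step 3: failure on $\mathcal E_-$.** By (6),
$$\Phi(B_2)=\tau/3+O_p(N^{-3}),\qquad\Psi(B_2)=O_p(N^{-2}).$$
On $\mathcal E_-$, this gives $\Phi(B_2)<0$ and
$$\Phi(B_2)^2\ge N^{-11/2}/16>8\Psi(B_2)^3.$$

Every admissible $B$ has the same spectrum as $B_2$, and so the same $\Phi$ and $\Psi$. Lemma 8 forces $\|B-S\|>\delta_0$, and hence $\|B-B_0\|\ge\delta_0/2$. By parts 1 and 2 of Lemma 2, $\mathrm{err}_N\ge c$ for a constant $c>0$.

**Step 4: success on $\mathcal E_+$.** Let $v=(-3,1,1,1)^T$. Define $y=(0,y_1,y_2,y_3)^T$ by
$$3y_i=\tau/3-w_{ab}(B_2)\qquad\text{for }\{a,b,i\}=\{1,2,3\}.$$
Then $\mathbf 1^Ty=0$, $Sy=y$, $Sv=4v$ and $\|y\|=O_p(N^{-5/2})$.

The skew-symmetric matrix $\Omega=yv^T-vy^T$ satisfies $\Omega\mathbf 1=0$ and
$$\Omega S-S\Omega=3(yv^T+vy^T).$$
The $(a,b)$ entry of this commutator is $3(y_a+y_b)=-3y_i$.

The matrix $B=e^\Omega B_2e^{-\Omega}$ is a mode-preserving coupling, and
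$$B=B_2+\Omega S-S\Omega+O\big(\|y\|\,\|B_2-S\|+\|y\|^2\big).$$
Hence $w_{ab}(B)=\tau/3+O_p(N^{-7/2})$ and $w_a(B)=1+O_p(N^{-1})$. On $\mathcal E_+$ all these weights are positive, so $B$ is admissible. Since $\|B-B_0\|=O_p(N^{-2})$, Lemma 2 gives $\mathrm{err}_N\le C/N$.

For large $N$, the events $\{\mathrm{err}_N\ge c\}$ and $\{\mathrm{err}_N\le C/N\}$ are disjoint. Each has probability at least $1/2-o(1)$, so both probabilities tend to $1/2$. ∎
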